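\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathrel{N}}
\newcommand{\bad}{\mathsf{bad}}

\title{Modal Definability of Closure Rules on Boolean Proto-Subordination Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input/output logics are specified by closure rules, and many such rules are known to correspond to modal inequalities on slanted algebras. We determine exactly which sets of closure rules have a modal correspondent in the setting of simple-minded output over classical logic: the algebras are Boolean, the rule (OR) is not assumed, and the only modal connective is the output operator $\Diamond$. Definability on finite algebras implies definability on all algebras. A set of rules is definable with modal depth at most $n\geq 1$ exactly when it is definable, within the same depth, by inequalities $\Diamond\neg\varphi\leq\psi$ such that no diamond is negated within $\varphi$ or $\psi$. For finite sets of rules which entail (OR), modal definability is decidable, and a definition can be computed when there is one. For arbitrary finite sets of rules the problem is $\Sigma^0_1$-complete, and the required modal depth has no computable bound.
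\end{abstract}

\section{Introduction}
Input/output logic \cite{MvdT} describes what follows from a set of conditional norms by closing that set under inference rules. Different rules give different output operators. The weakest of the four original operators, \emph{simple-minded output}, uses the rules $(\top)$, (SI), (WO) and (AND), and the other three add reasoning by cases (OR), cumulative transitivity (CT), or both.

De Domenico, Farjami, Manoorkar, Palmigiano, Panettiere and Wang \cite{source} interpreted normative systems in proto-subordination algebras $(A,\prec)$, and represented output by a slanted operator $\Diamond$, which takes values in the canonical extension of $A$. Their main result \cite[Proposition 3.7]{source} matches a finite list of conditions on $\prec$ with modal inequalities. For instance, it matches (CT) with $\Diamond a\leq\Diamond(a\wedge\Diamond a)$, without assuming (OR). The list was extended in \cite{OPA}. Building on \cite{dRHS,dRP}, it was then generalized in \cite{CIC} to a correspondence between two infinite syntactic classes, the clopen-analytic inequalities and the Kracht formulas, with algorithms in both directions. The subordination relations of \cite{CIC} satisfy (OR), so simple-minded output is not covered there. Moreover, a syntactic sufficient condition does not tell whether a given set of rules has a modal correspondent at all.

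In this paper, we settle that question for all closure rules extending simple-minded output over classical logic, in the language of the Boolean connectives and $\Diamond$. Theorem \ref{thm:main} gives a necessary and sufficient condition for modal definability, together with explicit defining inequalities in a normal form that costs no extra modal depth. Theorem \ref{thm:dec} shows that the condition is decidable for finite sets of rules which entail (OR), or one of its weakenings $(\mathrm{OR}_k)$. Theorem \ref{thm:undec} shows that it is $\Sigma^0_1$-complete for arbitrary finite sets of rules. Modal definability of arbitrary first-order conditions on Kripke frames is known to be undecidable \cite{CC}. Here undecidability occurs for universal Horn conditions between which entailment is decidable.

These three theorems concern Boolean-based algebras, whereas \cite{source} also treats posets and semilattices. For conditions that are not closure rules, such as the density condition (D), we only give a sufficient criterion (Proposition \ref{prop:flat}(ii)).

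Several ideas are borrowed. The use of finite refutation patterns and relation-preserving maps follows the theory of stable rules and stable logics \cite{BBIe,BBIl}. The termination argument in Theorem \ref{thm:dec} is the usual one for well-structured transition systems \cite{FS}. Contractibility of loops was used as a source of undecidability for distributed tasks in \cite{GK,HR}.

\paragraph{Structure of the paper.} Section \ref{sec:prelim} fixes the notions of closure rule, slanted algebra and finite frame. Section \ref{sec:char} characterizes the modally definable sets of closure rules. Section \ref{sec:app} applies the characterization to output operators and to the decision problem. Section \ref{sec:concl} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Proto-subordination algebras and closure rules}
\begin{definition}
A \emph{simple-minded algebra} is a pair $\mathbb S=(A,\prec)$, where $A$ is a Boolean algebra and ${\prec}\subseteq A\times A$ satisfies
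\begin{center}
\begin{tabular}{rlrl}
$(\top)$ & $\top\prec\top$ & (SI) & $a\leq b\prec c\Rightarrow a\prec c$\\
(WO) & $a\prec b\leq c\Rightarrow a\prec c$ & (AND) & $a\prec b\ \&\ a\prec c\Rightarrow a\prec b\wedge c$.
\end{tabular}
\end{center}
A \emph{closure rule} is a universally quantified implication $\pi_1\ \&\cdots\&\ \pi_r\Rightarrow s\prec t$, where $r\geq0$, each $\pi_i$ has the form $s_i\prec t_i$ or $s_i\leq t_i$, and all terms are Boolean. A \emph{model} of a set $\Gamma$ of closure rules is a simple-minded algebra satisfying $\Gamma$.
\end{definition}

In the terminology of \cite{source}, simple-minded algebras are the Boolean-based $\Diamond$-monotone proto-subordination algebras with $(\top)$. Entailment and equivalence are always understood over these algebras. Examples of closure rules are
\begin{center}
\begin{tabular}{rlrl}
$(\bot)$ & $\bot\prec\bot$ & (OR) & $a\prec c\ \&\ b\prec c\Rightarrow a\vee b\prec c$\\
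(T) & $a\prec b\ \&\ b\prec c\Rightarrow a\prec c$ & (CT) & $a\prec b\ \&\ a\wedge b\prec c\Rightarrow a\prec c$\\
(S6) & $a\prec b\Rightarrow\neg b\prec\neg a$.
\end{tabular}
\end{center}

Closure rules are preserved under intersections of relations. Hence every relation on $A$ has a \emph{$\Gamma$-closure}, the least extension which makes $A$ a model of $\Gamma$. They are also preserved under direct products, and under inverse images of relations along Boolean homomorphisms. In particular, they pass to \emph{subalgebras}, by which we mean Boolean subalgebras with the restricted relation.

If a rule in $m$ variables fails in $\mathbb S$, then it fails in a subalgebra generated by $m$ elements, which has at most $2^m$ atoms. Therefore \emph{a closure rule which holds in the finite models of $\Gamma$ holds in all of them}, and entailment between finite sets of closure rules is decidable.

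\subsection{Canonical extensions and slanted algebras}
We identify $A$ with the algebra of clopen subsets of its Stone space, and the canonical extension $A^\delta$ with the powerset of that space. We write $K(A^\delta)$ for the collection of closed sets. Following \cite{source}, for $a\in A$, $k\in K(A^\delta)$ and $u\in A^\delta$ we put
\begin{gather*}
\Diamond a:=\bigwedge\{b\in A\mid a\prec b\},\qquad
\Diamond k:=\bigwedge\{\Diamond a\mid k\leq a\in A\},\\
\Diamond u:=\bigvee\{\Diamond k\mid k\in K(A^\delta),\ k\leq u\}.
\end{gather*}
Each clause extends the previous one, and $\Diamond$ is monotone.

\begin{lemma}[cf.\ {\cite[Lemmas 3.1 and 3.6]{source}}]\label{lem:basic}
In a simple-minded algebra, let $a,b\in A$, let $k$ be closed and let $u$ be open. Then
\begin{enumerate}[label=(\roman*)]
\item $\Diamond a\leq b$ iff $a\prec b$;
\item $\Diamond k$ is closed, and $\Diamond k\leq b$ iff $k\leq c\prec b$ for some $c\in A$;
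\item $\Diamond u=\bigvee\{\Diamond c\mid c\in A,\ c\leq u\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Items (i) and (ii) follow by compactness, since the defining intersections are nonempty down-directed families of closed sets. Item (iii) holds because a closed subset of $u$ lies in a clopen subset of $u$.
\end{proof}

\emph{Modal terms} are built from variables by the Boolean connectives and $\Diamond$. Their \emph{depth} is the maximal number of nested diamonds. A modal inequality is \emph{valid} in $\mathbb S$ if it holds in $A^\delta$ under every assignment of the variables into $A$. A set $\Phi$ of modal inequalities \emph{defines} $\Gamma$ if the models of $\Gamma$ are exactly the simple-minded algebras validating $\Phi$. In this case $\Gamma$ is \emph{modally definable}.

A Boolean algebra with an ordinary monotone operation $\Diamond$ becomes a simple-minded algebra by setting $a\prec b$ iff $\Diamond a\leq b$. For such \emph{standard} algebras, validity has its usual algebraic meaning.

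\subsection{Finite frames}
A \emph{frame} is a pair $F=(X,N)$, where $X$ is a finite set and $N\subseteq X\times\mathcal P(X)$ is upward closed in the second coordinate. If $x\N K$, we call $(x,K)$ a \emph{cell}, and $K$ a \emph{neighbourhood} of $x$. Any set of pairs \emph{generates} a frame by upward closure.

We identify $F$ with the standard algebra $\mathcal P(X)$ in which $\Diamond K=\{x\mid x\N K\}$. Every finite simple-minded algebra has this form, and $x\N K$ iff $K\not\prec X\setminus\{x\}$.

The \emph{core} $F_\Gamma$ is the frame on $X$ given by the $\Gamma$-closure of the relation $\prec$ of $F$. Its cells are among those of $F$, and $F_\Gamma=F$ if $F\models\Gamma$. A \emph{morphism} between frames is a map $f$ such that $x\N K$ implies $f(x)\N f[K]$.

\begin{lemma}\label{lem:core}
Every morphism $f:F\to G$ is also a morphism $F_\Gamma\to G_\Gamma$.
\end{lemma}
\begin{proof}
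A map $f$ is a morphism iff $a\prec b$ in the target implies $f^{-1}[a]\prec f^{-1}[b]$ in the source. The pairs $(a,b)$ such that $f^{-1}[a]\prec f^{-1}[b]$ in $F_\Gamma$ form a relation which satisfies $\Gamma$ and the four basic rules, and contains the relation of $G$. Hence it contains the relation of $G_\Gamma$.
\end{proof}

\section{Closure rules and slanted algebras}\label{sec:char}

\begin{definition}
\emph{Closed terms} are built from arbitrary Boolean terms by $\wedge$, $\vee$ and $\Diamond$. A \emph{closure inequality} is an inequality
\[\Diamond\neg\varphi\leq\psi\]
with $\varphi$ and $\psi$ closed. We freely rewrite $\neg\varphi$ by Boolean laws.
\end{definition}

Closed terms take closed values. We translate them into the language of $\prec$ by naming their modal subterms, in the manner of \cite{CIC}.

Fix finitely many closed terms. For each of their subterms $\Diamond\theta$, take a fresh variable $y_\theta$. For any subterm $\varphi$, let $\varphi^\circ$ be the Boolean term obtained by replacing each outermost $\Diamond\theta$ by $y_\theta$. Let $\Pi$ be the conjunction of all conditions $\theta^\circ\prec y_\theta$. Given an assignment of the original variables into $A$, a \emph{solution} is an assignment of the fresh variables into $A$ which satisfies $\Pi$.

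\begin{lemma}\label{lem:flat}
The set of solutions is nonempty and closed under pointwise meets. For each subterm $\varphi$, the values of $\varphi^\circ$ under the solutions form a down-directed set whose meet is the value of $\varphi$.
\end{lemma}
\begin{proof}
Assigning $\top$ to all fresh variables gives a solution. Each $\varphi^\circ$ is monotone in the fresh variables. By (SI) and (AND), solutions are therefore closed under meets, and directedness follows.

We prove the last assertion by induction on $\varphi$. Boolean terms and conjunctions are immediate. For $\varphi_1\vee\varphi_2$, a point which is outside $\varphi_1^\circ$ under one solution and outside $\varphi_2^\circ$ under another is outside both under their meet.

For $\Diamond\theta$, every solution satisfies $\theta\leq\theta^\circ\prec y_\theta$, so $\Diamond\theta\leq y_\theta$. Conversely, let $\Diamond\theta\leq b\in A$. By Lemma \ref{lem:basic}(ii), $\theta\leq c\prec b$ for some $c\in A$. By the induction hypothesis and compactness, some solution satisfies $\theta^\circ\leq c$. Keep its values on the variables naming subterms of $\theta$, set $y_\theta:=b$, and set the other fresh variables to $\top$. The result is a solution. Since $\Diamond\theta$ is closed, it is the meet of all such $b$.
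\end{proof}

\begin{proposition}\label{prop:flat}
Let $\chi,\varphi,\psi$ be closed terms. On simple-minded algebras:
\begin{enumerate}[label=(\roman*)]
\item the implication $\chi\leq\bot\Rightarrow\Diamond\neg\varphi\leq\psi$ holds under all assignments iff the closure rule
\[\Pi\ \&\ \chi^\circ\leq\bot\ \Rightarrow\ \neg\varphi^\circ\prec\psi^\circ\]
holds. In particular, every closure inequality is equivalent to a closure rule;
\item $\varphi\leq\psi$ is valid iff, under every assignment, for every solution $\bar y$ there is a solution $\bar z$ with $\varphi^\circ(\bar z)\leq\psi^\circ(\bar y)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Assume the implication. If a solution satisfies $\chi^\circ\leq\bot$, then $\chi\leq\bot$. Hence $\Diamond\neg\varphi^\circ\leq\Diamond\neg\varphi\leq\psi\leq\psi^\circ$, and Lemma \ref{lem:basic}(i) applies.

Conversely, assume the rule and $\chi\leq\bot$. Let $a,b\in A$ satisfy $a\leq\neg\varphi$ and $\psi\leq b$. By Lemma \ref{lem:flat} and compactness, a single solution satisfies $\chi^\circ\leq\bot$, $\varphi^\circ\leq\neg a$ and $\psi^\circ\leq b$. The rule gives $a\prec b$. Since $\psi$ is closed, Lemma \ref{lem:basic}(iii) gives $\Diamond\neg\varphi\leq\psi$.

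(ii) This is immediate from Lemma \ref{lem:flat} and compactness.
\end{proof}

For example, item (i) turns $\Diamond a\leq\Diamond\Diamond a$, $\Diamond a\leq\Diamond(a\wedge\Diamond a)$ and $\Diamond\neg\Diamond a\leq\neg a$ into (T), (CT) and (S6), respectively. Item (ii) turns $\Diamond\Diamond a\leq\Diamond a$ into an equivalent of (D), that is, $a\prec c\Rightarrow\exists b\,(a\prec b\prec c)$.

We now show that closure inequalities are all that is needed for closure rules. Fix a set $\Gamma$ of closure rules.

\begin{definition}
Let $H=(W,N)$ be a frame and $n\geq1$. The \emph{tower} $H^n$ is the frame on $W\times\{0,\dots,n\}$ in which
\[(w,i)\N K\quad\text{iff}\quad i=0\ \text{ or }\ w\N\{v\mid (v,j)\in K\text{ for some }j\geq i-1\}.\]
A cell $(w,S)$ of $H$ \emph{survives at height $n$} if $S\times\{n-1,n\}$ is a neighbourhood of $(w,n)$ in the core $H^n_\Gamma$ of the tower. The frame $H$ is \emph{$n$-persistent} if all its cells survive at height $n$.
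\end{definition}

A \emph{contraction} is a monotone map $g:\{0,\dots,n'\}\to\{0,\dots,n\}$ with $g(0)=0$ and $g(i+1)\leq g(i)+1$. Since $j\geq i-1$ implies $g(j)\geq g(i)-1$, the map $(w,i)\mapsto(w,g(i))$ is a morphism $H^{n'}\to H^n$.

\begin{lemma}\label{lem:transfer}
If $H$ is $n$-persistent, then every modal inequality of depth at most $n$ which is valid in $H^n_\Gamma$ is valid in $H$.
\end{lemma}
\begin{proof}
Let $(w,S)$ be a cell of $H$ and $1\leq i\leq n$. Lemma \ref{lem:core}, applied to the contraction $j\mapsto\max(0,j-n+i)$, shows that
\begin{equation}\label{eq:shift}
(w,i)\N S\times\{i-1,i\}\quad\text{in }H^n_\Gamma.
\end{equation}
Pull a given assignment in $H$ back to $H^n_\Gamma$ along the first projection. We claim that, if $\theta$ has depth at most $i\leq n$, then $(w,i)\in\theta$ in $H^n_\Gamma$ iff $w\in\theta$ in $H$. The lemma follows by taking $i=n$.

In the induction on terms, only the case $\Diamond\theta$ needs an argument. Let $S$ be the value of $\theta$ in $H$. By the induction hypothesis, for $j\geq i-1$ we have $(v,j)\in\theta$ iff $v\in S$. If $w\N S$, then $(w,i)\in\Diamond\theta$ by \eqref{eq:shift}. If $(w,i)\in\Diamond\theta$, then $w\N S$, because $i\geq1$ and every cell of the core is a cell of $H^n$.
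\end{proof}

Let $W$ be a nonempty set with $|W|\leq2^m$. Distribute the $2^m$ complete conjunctions of literals in $m$ variables among the elements of $W$, at least one each, and let $p_w$ be the join of those given to $w$. Under any assignment in a frame, each point lies in exactly one $p_w$, and we call $w$ its \emph{colour}. Every colouring arises from some assignment.

For a frame $H=(W,N)$, define closed terms
\[r^0_w:=\neg p_w,\qquad r^{i+1}_w:=r^i_w\vee\bigvee_{\substack{T\subseteq W\\ (w,T)\notin N}}\Diamond\bigwedge_{v\in W\setminus T}r^i_v.\]
For a cell $(w,S)$ of $H$ and $n\geq1$, let $\lambda(H,w,S,n)$ be the closure inequality
\[\Diamond\neg\bigwedge_{v\in S}r^{n-1}_v\ \leq\ r^n_w.\]
It has depth at most $n$.

\begin{lemma}\label{lem:lambda}
The inequality $\lambda(H,w,S,n)$ fails in $H$. If $(w,S)$ does not survive at height $n$, then it is valid in every model of $\Gamma$.
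\end{lemma}
\begin{proof}
Under the identity colouring of $H$, induction gives $r^i_v=W\setminus\{v\}$ for all $i$. The inequality then reads $\Diamond S\subseteq W\setminus\{w\}$, which is false.

Suppose that it fails in a model of $\Gamma$. By Proposition \ref{prop:flat}(i), it fails in a finite model $F$, under an assignment with colouring $c$. Let $\ell(x)$ be the largest $i\leq n$ such that $x\notin r^i_{c(x)}$. For $i\leq n$,
\[x\notin r^i_v\quad\text{iff}\quad c(x)=v\text{ and }\ell(x)\geq i.\]

The map $f:=(c,\ell)$ is a morphism $F\to H^n$. Indeed, let $x\N K$ and $\ell(x)=i\geq1$, and put $T:=\{c(y)\mid y\in K,\ \ell(y)\geq i-1\}$. Then $K\subseteq\bigwedge_{v\notin T}r^{i-1}_v$. Since $x\notin r^i_{c(x)}$, the pair $(c(x),T)$ must be a cell of $H$.

The failure of the inequality gives a cell $(x,K)$ of $F$ with $f(x)=(w,n)$ and $f[K]\subseteq S\times\{n-1,n\}$. By Lemma \ref{lem:core}, $(w,S)$ survives at height $n$.
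\end{proof}

\begin{theorem}\label{thm:main}
For every set $\Gamma$ of closure rules and every $n\geq1$, the following are equivalent over simple-minded algebras:
\begin{enumerate}[label=(\roman*)]
\item $\Gamma$ is defined by modal inequalities of depth at most $n$;
\item some set of modal inequalities of depth at most $n$ has the same finite models as $\Gamma$;
\item every $n$-persistent frame satisfies $\Gamma$;
\item $\Gamma$ is defined by closure inequalities of depth at most $n$.
\end{enumerate}
The equivalence also holds if the depth bounds are dropped and (iii) refers to the frames which are $n$-persistent for all $n$.

In both versions, if each rule of $\Gamma$ has at most $m$ variables, then (iii) can be restricted to frames with at most $2^m$ points, and finitely many inequalities in $m$ variables suffice in (iv).
\end{theorem}
\begin{proof}
The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii) are trivial.

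(ii)$\Rightarrow$(iii). The given inequalities are valid in each $H^n_\Gamma$, which is a finite model of $\Gamma$. By Lemma \ref{lem:transfer} they are valid in every frame $H$ as in (iii), so $H\models\Gamma$.

(iii)$\Rightarrow$(iv). For each frame $H$ refuting $\Gamma$, taken up to isomorphism, choose a cell $(w,S)$ which does not survive at height $n$. In the unbounded version, $n$ depends on $H$. Let $\Phi$ consist of the resulting inequalities $\lambda(H,w,S,n)$. By Lemma \ref{lem:lambda}, every model of $\Gamma$ validates $\Phi$.

If $\mathbb S$ refutes $\Gamma$, then so does a finite subalgebra $H$ of $\mathbb S$. The inequality chosen for $H$ fails in $H$. It is equivalent to a closure rule, and closure rules pass to subalgebras, so it fails in $\mathbb S$. Thus $\Phi$ defines $\Gamma$.

If the rules have at most $m$ variables, this argument only uses frames with at most $2^m$ points.
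\end{proof}

\begin{example}
The rule $a\prec a\Rightarrow\neg a\prec\neg a$ is not modally definable. It fails, for $a=\{u\}$, in the two-point frame $H$ generated by $(u,\{u\})$, $(u,\{v\})$ and $(v,\{v\})$. The cells of $H^n$ with singleton neighbourhoods form a strongly connected digraph. In the frame they generate, $a\prec a$ holds exactly for $a=\bot$ and $a=\top$, so that frame satisfies the rule. By Lemma \ref{lem:core}, all these cells belong to the core of $H^n$. Hence $H$ is $n$-persistent for every $n$.
\end{example}

\section{Applications}\label{sec:app}
The description of output operators as largest maps in \cite[Proposition 4.1]{source} now extends, by the argument given there, to every modally definable set of rules.

\begin{corollary}
Let $\Gamma$ be modally definable, and let $\Phi$ be a defining set of closure inequalities. For any relation $\prec$ on a Boolean algebra $A$, the operator $\Diamond$ of its $\Gamma$-closure is the largest monotone map $f:A\to K(A^\delta)$ which validates $\Phi$ and satisfies $f(a)\leq\bigwedge\{b\mid a\prec b\}$ for all $a$.
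\end{corollary}
\begin{proof}
Put $a\prec_f b$ iff $f(a)\leq b$. By Lemma \ref{lem:basic}(i), this is an order-reversing bijection between the monotone maps $A\to K(A^\delta)$ and the relations which make $A$ simple-minded. The two conditions on $f$ say that $\prec_f$ satisfies $\Gamma$ and contains $\prec$.
\end{proof}

For finite $\Gamma$, cores are computable. By Theorem \ref{thm:main}, definability within a given depth $n\geq1$ is therefore decidable, and a definable $\Gamma$ is definable within some finite depth. So modal definability of finite sets of rules is a $\Sigma^0_1$ property. By trying $n=1,2,\dots$ one finds a finite definition with the least positive depth bound whenever there is a definition. The rest of this section asks whether nondefinability can be detected as well.

\subsection{Decidability in the presence of (OR)}
For $k\geq1$, consider the closure rule in the variables $a_0,\dots,a_k,c$
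\[(\mathrm{OR}_k)\qquad\Big(\bigvee_{j\neq i}a_j\prec c\ \text{ for all }0\leq i\leq k\Big)\ \Rightarrow\ \bigvee_j a_j\prec c.\]
The rule $(\mathrm{OR}_1)$ is (OR). In a frame satisfying $(\mathrm{OR}_k)$, a minimal neighbourhood of a point $x$ has at most $k$ elements. Otherwise we could split it into $k+1$ nonempty parts $a_j$, and refute the rule with $c=\neg\{x\}$.

\begin{theorem}\label{thm:dec}
There is an algorithm which, given $k\geq1$ and a finite set $\Gamma$ of closure rules entailing $(\mathrm{OR}_k)$, decides whether $\Gamma$ is modally definable over simple-minded algebras, and if so returns a finite defining set of closure inequalities.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:main} and the remarks above, it suffices to decide whether a given cell $(w,S)$ of a given frame $H=(W,N)$ survives at all heights. We compute the cores of all the towers at once.

An \emph{item} is a tuple $(n,x,y_1,\dots,y_r)$, where $n\geq1$, $0\leq r\leq k$, and $x,y_1,\dots,y_r$ are points of $H^n$. It represents the pair $(x,\{y_1,\dots,y_r\})$. It \emph{violates} $s\prec t$, under an assignment in $H^n$, if $x\notin t$ and all $y_j\in s$.

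Let $D_0$ consist of the items which do not represent cells of their tower. Obtain $D_{i+1}$ from $D_i$ by adding each item of $H^n$, for any $n$, for which there are a rule of $\Gamma$ and an assignment in $H^n$ such that:
\begin{enumerate}[label=(\alph*)]
\item the premises of the form $s\leq t$ hold;
\item every item of $H^n$ violating a premise of the form $s\prec t$ is in $D_i$;
\item the given item violates the conclusion.
\end{enumerate}

\emph{The sets $D_i$ are effectively regular.} Code an item by a word with positions $0,\dots,n$. The letter at position $j$ records which entries have second coordinate $j$, together with their first coordinates. The alphabet is finite, and at most $k+1$ letters are not blank. A subset of $H^n$ is a $W$-indexed tuple of sets of positions. Thus $D_0$ is definable in monadic second-order logic on finite words, and (a)--(c) turn a definition of $D_i$ into one of $D_{i+1}$. By B\"uchi's theorem \cite{Buchi}, such definitions translate effectively into finite automata. In particular, we can test whether $D_{i+1}=D_i$.

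\emph{The sequence stabilizes.} We claim that an item is in $D_i$ whenever its image under some contraction is. For $D_0$ this holds because contractions induce morphisms. For the induction step, pull the witnessing assignment back along the contraction. This preserves (a) and (c). It preserves (b) by the induction hypothesis, since the image of an item violating a premise violates that premise.

Inserting a blank letter into a word yields an item which a contraction maps to the original one. Hence each $D_i$ is closed under insertion of blanks. A word is determined by its sequence of nonblank letters, for which there are finitely many possibilities, and by at most $k+2$ gap lengths. By Dickson's lemma, ascending chains of up-sets of $\mathbb N^d$ stabilize. So we can compute $D=D_i$ with $D_{i+1}=D_i$.

\emph{An item is outside $D$ iff it represents a cell of $H^n_\Gamma$.} By $(\mathrm{OR}_k)$, the core is generated by cells represented by items. No item of $D_0$ represents a cell of the core. If the same is true of $D_i$, then (a) and (b) imply that the premises of the rule hold in the core. Then so does its conclusion, and the same is true of $D_{i+1}$.

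Conversely, let $F$ be the frame generated by the items of $H^n$ outside $D$. In $F$, a condition $s\prec t$ holds iff all items violating it are in $D$. Since $D$ is a fixed point, $F\models\Gamma$. Since $D_0\subseteq D$, the identity is a morphism $F\to H^n$. By Lemma \ref{lem:core}, all cells of $F$ belong to the core.

Consequently, $(w,S)$ fails to survive at height $n$ iff $D$ contains all items $(n,(w,n),y_1,\dots,y_r)$ with $y_j\in S\times\{n-1,n\}$. This is a monadic second-order property of the word of $n+1$ blanks, so we can decide whether it holds for some $n\geq1$.
\end{proof}

\subsection{Undecidability for simple-minded output}

\begin{theorem}\label{thm:undec}
Deciding whether a finite set of closure rules is modally definable over simple-minded algebras is $\Sigma^0_1$-complete. No computable function of the rules bounds the depth needed to define the definable finite sets.
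\end{theorem}

Membership in $\Sigma^0_1$ was shown above. The second assertion follows from the first, since definability within a given depth is decidable. It remains to prove hardness.

An \emph{edge path} in a simplicial complex is a sequence of vertices in which consecutive ones are equal or adjacent. A \emph{move} inserts or deletes a vertex $v'$ between vertices $v$ and $v''$, where $\{v,v',v''\}$ is a simplex and repetitions are allowed. We use two classical facts.
\begin{itemize}
\item An edge path $(o,\dots,o)$ is null-homotopic iff finitely many moves turn it into $(o,o)$ \cite[Section 3.6]{Spanier}.
\item Given a finite complex $\Delta_0$ and such a path, deciding whether the path is null-homotopic is $\Sigma^0_1$-complete. This is the Novikov--Boone reduction of the halting problem to the word problem for finitely presented groups \cite[Chapter 12]{Rotman}, followed by triangulation of the presentation complex.
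\end{itemize}

Fix an instance. Obtain $\Delta$ from $\Delta_0$ by adding a vertex $*$ and the edge $\{*,o\}$, and extend the given path to $\gamma=(*,o,\dots,o,*)$. This does not affect null-homotopy. Let $V$ be the vertex set of $\Delta$. We may assume $|V|\geq4$.

Call an edge path from $*$ to $*$ \emph{essential} if it is not null-homotopic. An essential path visits at least four vertices, since otherwise it would lie in a tree.

\begin{lemma}\label{lem:rigid}
One can construct a finite set $W\supseteq V$ and a nonempty family $\mathcal F$ of three-element subsets of $W$, none contained in $V$, such that the identity is the only map $c:W\to W$ with $c[S]\in\mathcal F$ for all $S\in\mathcal F$.
\end{lemma}
The proof is in Appendix \ref{app:rigid}.

Take colour terms $p_w$ for $w\in W$ as in Section \ref{sec:char}, and write $p_S:=\bigvee_{w\in S}p_w$. Let $(u_2,u_3,\dots,u_q)$ be $\gamma$ with each entry written three times. Using further variables $a,d,e,b_0,\dots,b_{q+1}$, put
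\begin{align*}
\bad&:=\bigvee\{\Diamond p_S\mid S\subseteq W,\ |S|\leq3,\ S\notin\mathcal F\},&
\alpha&:=a\wedge\neg\Diamond\Diamond a,\\
U&:=\bigvee_{j=2}^q(p_{u_j}\wedge b_{j+1}\wedge\neg b_{j-2}),&
E&:=\bigvee_{j=0}^q(\Diamond b_j\wedge\neg b_{j+1}).
\end{align*}
Let $\Gamma_\gamma$ consist of the rule $(\bot)$, that is, $\Diamond\bot\leq\bot$, of the two conditions
\begin{gather}
\Diamond a\wedge\bad\leq\bot\ \Rightarrow\ \Diamond\alpha\leq\bot,\tag{R}\\
\Diamond(\alpha\wedge\neg\Diamond b_{q+1})\leq\neg b_0\vee\Diamond\Diamond\Big(E\vee\big(\neg b_1\wedge\Diamond(\Diamond a\wedge(\bad\vee\Diamond U))\big)\Big),\tag{I}
\end{gather}
and, for every simplex $T$ of $\Delta_0$ and every $v\in T$, of
\begin{multline}
\Diamond\big(a\wedge p_V\wedge\neg(e\wedge\Diamond d)\wedge(d\vee\neg\Diamond e\vee p_T)\big)\\
\leq\bad\vee\Diamond\big((a\wedge\neg e)\vee(p_v\wedge\neg d\wedge\Diamond e)\big).\tag{$\mathrm M_{T,v}$}
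\end{multline}
By Proposition \ref{prop:flat}(i), $\Gamma_\gamma$ is effectively a finite set of closure rules. All its members except (R) are closure inequalities.

Informally, (R) demands a bad point somewhere. If that point is far away, (I) spreads a copy of $\gamma$ over the distance to it, and the conditions $(\mathrm M_{T,v})$ perform moves on this copy. A null-homotopy therefore bounds the distance. The next two lemmas make this precise, and complete the proof of Theorem \ref{thm:undec}.

\begin{lemma}\label{lem:yes}
If $\gamma$ is null-homotopic, then $\Gamma_\gamma$ is modally definable.
\end{lemma}
\begin{proof}
Suppose that $\mu$ moves within $\Delta_0$ turn $\gamma$ into $(*,o,o,*)$. Put
\[L_0:=1,\qquad L_{\nu+1}:=2L_\nu+2,\qquad L:=L_\mu,\qquad n:=(q+1)L+1.\]
Define closed terms $\beta_0:=\Diamond a\wedge\bad$ and $\beta_{i+1}:=\beta_i\vee\Diamond\beta_i$. We show that (R) can be replaced in $\Gamma_\gamma$ by the closure inequality
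\begin{equation}\label{eq:local}
\Diamond(\alpha\wedge\neg\beta_n)\leq\bot.
\end{equation}
Together with $(\bot)$, this inequality implies (R). For the converse, by Proposition \ref{prop:flat}(i) it suffices to prove \eqref{eq:local} in a finite model of $\Gamma_\gamma$.

Fix such a model, a value of $a$ and a colouring $c$. The \emph{rank} of a point is the least $i$ such that it lies in $\beta_i$, if there is one. For $F:\mathbb N\to\mathcal P(V)$, let $[F]$ be the set of points $x$ which have a rank $i$ with $c(x)\in F(i)$.

Call $F$ a \emph{layout of width $L'$} of an edge path $(v_0,\dots,v_r)$ from $*$ to $*$ if there are finite intervals $I_0<\dots<I_r$ of $\mathbb N$, each with at least $L'$ elements, such that:
\begin{itemize}
\item $F(i)\subseteq\{v_l\}$ for $i\in I_l$;
\item $F(i)\subseteq\{v_l,v_{l+1}\}$ for $i$ between $I_l$ and $I_{l+1}$;
\item $F(i)\subseteq\{*\}$ for $i$ below $I_0$ or above $I_r$.
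\end{itemize}

\emph{Claim.} If $\nu$ moves within $\Delta_0$ turn a path into $(*,o,o,*)$, then $\Diamond[F]\subseteq\bad$ for every layout $F$ of width $L_\nu$ of that path.

For $\nu=0$ we have $[F]\subseteq p_{\{*,o\}}$, and the claim follows from the definition of $\bad$.

For $\nu+1$, let the first move insert or delete $v'$ between $v$ and $v''$. Put $T:=\{v,v',v''\}$, and let $I$ and $I''$ be the intervals of these occurrences of $v$ and $v''$. Put $i:=\max I-L_\nu$ and $j:=\min I''$. Then $i-1\in I$ and $j+1\in I''$, and the values of $F$ on $[i-1,j+1]$ are subsets of $T$.

Let $w:=v'$ for an insertion, and $w:=v$ for a deletion. Define $F'$ to be $\{w\}$ on $[i,j]$, to be $F\cup\{w\}$ at $i-1$ and $j+1$, and to be $F$ elsewhere. Then $F'$ is a layout of width $L_\nu$ of the new path. To see this, remove $[i-1,j+1]$ from $I$ and $I''$, and either give the inserted vertex the interval $[i,j]$ or discard the interval of the deleted vertex.

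Keeping the sets $\beta_l$ fixed, instantiate the variables $a,d,e$ of $(\mathrm M_{T,w})$ by $[F]$, $\beta_{i-2}$ and $\beta_j\setminus\beta_{i-1}$. Then $e\wedge\Diamond d$ is empty, and the points of $\neg d\wedge\Diamond e$ have ranks in $[i-1,j+1]$. So the left-hand side is $\Diamond[F]$, and the right-hand side is contained in $\bad\vee\Diamond[F']$. The induction hypothesis proves the Claim.

\smallskip
Suppose now that \eqref{eq:local} fails, so that $K:=\alpha\wedge\neg\beta_n$ has $\Diamond K\neq\varnothing$. Since $K\subseteq a\setminus\Diamond\Diamond a$, we have $K\setminus\Diamond\Diamond K=K$. Applying (R) with $K$ in place of $a$ gives a point $z\in\Diamond K\cap\bad\subseteq\beta_0$.

Evaluate (I) with the original $a$ and with $b_j:=\beta_{jL}$. Since $\Diamond b_{q+1}\subseteq\beta_n$, the point $z$ is in the left-hand side. Moreover $E=\varnothing$, and $U=[F]$ for
\[F(i):=\{u_j\mid 2\leq j\leq q,\ (j-2)L<i\leq(j+1)L\}.\]
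On the interval $B_h:=((h-1)L,hL]$, only the indices $h-1$, $h$ and $h+1$ can contribute to $F$. Hence $B_3,B_6,\dots,B_{q-1}$ witness that $F$ is a layout of $\gamma$ of width $L$.

By the Claim, $\Diamond a\wedge(\bad\vee\Diamond U)=\beta_0$. As $\Diamond\beta_0\subseteq b_1$, the argument of $\Diamond\Diamond$ in (I) is empty. By $(\bot)$, the right-hand side is $\neg b_0$, which does not contain $z$. This contradicts (I).
\end{proof}

\begin{lemma}\label{lem:no}
If $\gamma$ is essential, then $\Gamma_\gamma$ is not modally definable.
\end{lemma}
\begin{proof}
For $n\geq2$ we define a frame $X_n$. Its points are the \emph{line points} $(w,i)\in W\times\{1,\dots,n\}$, further points $h_1,\dots,h_n$, and the elements of a three-element set $C$. The \emph{level} of $(w,i)$ and of $h_i$ is $i$, and the points of $C$ have level $n$.

A \emph{trace above $i$} is a set $\{(v_0,j_0),\dots,(v_r,j_r)\}$ of line points such that $(v_0,\dots,v_r)$ is an essential path, all $j_l\geq i$, and $|j_l-j_{l+1}|\leq1$. The frame is generated by the following neighbourhoods.
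\begin{center}
\begin{tabular}{ll}
\hline
Point & Generating neighbourhoods\\
\hline
$(w,i)$ & $\{h_i\}$, and $\{(w',j)\}$ whenever $|i-j|\leq1$\\
$x\in C$ & $\{(w,n)\}$ for $w\in W$\\
$h_i$ & $C$; \ $S\times\{j\}$ for $S\in\mathcal F$ and $j\geq i$; \ all traces above $i$\\
$h_1$ & in addition, $\{h_1\}$\\
\hline
\end{tabular}
\end{center}
Two observations hold under every assignment.
\begin{enumerate}[label=(\Alph*)]
\item A point outside $\bad$ has no singleton neighbourhood, so it is some $h_i$ with $i\geq2$. The set of colours of each of its three-element neighbourhoods is in $\mathcal F$. By Lemma \ref{lem:rigid}, $(w,j)$ has colour $w$ for all $w\in W$ and $j\geq i$.
\item Every point $y\notin C$ satisfies $y\in\Diamond\Diamond\{y\}$, and hence $y\notin\alpha$. So $C$ is the only generating neighbourhood which can be contained in $\alpha$.
\end{enumerate}

\emph{$X_n$ satisfies $(\bot)$ and} (R). No neighbourhood is empty. If $\Diamond\alpha\neq\varnothing$, then $C\subseteq a$ by (B), and so $h_1\in\Diamond a\wedge\bad$.

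\emph{$X_n$ satisfies $(\mathrm M_{T,v})$.} Let $h_i\notin\bad$ have a generating neighbourhood $K$ inside the argument of the left-hand diamond. Since $K\subseteq p_V$ and no member of $\mathcal F$ is contained in $V$, (A) shows that $K$ is a trace above $i$. Write its points as $y_l=(v_l,j_l)$ for $0\leq l\leq r$.

Suppose $y_l\in e$. Then $y_l\notin\Diamond d$, so all line points whose level is within $1$ of $j_l$ lie in $\neg d\wedge\Diamond e$. Those which belong to $K$ therefore lie in $p_T$. By (A), $v_l\in T$, so $0<l<r$ because $*\notin T$, and also $v_{l-1},v_{l+1}\in T$.

Replace each $y_l\in e$ by $(v,j_l)$. Each replacement changes the path within the simplex $T$, so the path remains essential. We obtain a trace above $i$ contained in $(a\wedge\neg e)\vee(p_v\wedge\neg d\wedge\Diamond e)$, as required.

\emph{$X_n$ satisfies} (I). By (B), a point of $b_0$ in the left-hand side is some $h_m$, and $C\subseteq a\wedge\neg\Diamond b_{q+1}$. For every line point $y$ of level $j\geq m$, a neighbourhood $S\times\{j\}$ witnesses $h_m\in\Diamond\Diamond\{y\}$. It suffices to find such a $y$ in the argument of $\Diamond\Diamond$, so we may assume that none of them is in $E$.

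For these points, let $f(y)$ be the least $j$ with $y\in b_j$, or $q+2$ if there is none. Since they are outside $E$ and satisfy $y\in\Diamond\{y\}$, we have $y\in b_j$ iff $f(y)\leq j$. Being outside $E$ also implies that the values of $f$ differ by at most $1$ on points whose levels differ by at most $1$.

Put $g(l):=f(*,l)$ for $m\leq l\leq n$. From $h_m\in b_0$ we get $g(m)\leq1$, and from $C\subseteq\neg\Diamond b_{q+1}$ we get $g(n)=q+2$. Hence there are $l_0<l_1$ with $g(l_0)=2$, $g(l_1)=q$, and $2\leq g\leq q$ between them. The path $(u_{g(l)})_{l_0\leq l\leq l_1}$ traverses $\gamma$, possibly with pauses and backtracking, so it is essential. Thus
\[K:=\{(u_{g(l)},l)\mid l_0\leq l\leq l_1\}\]
is a trace above $l_0$. Its point at level $l$ lies in $b_{g(l)+1}\setminus b_{g(l)-2}$. By (A), either $h_{l_0}\in\bad$ or $K\subseteq U$. Since $C\subseteq a$, we get $h_{l_0}\in\Diamond a\wedge(\bad\vee\Diamond U)$. The point $y=(*,l_0)$ is outside $b_1$ and has the neighbourhood $\{h_{l_0}\}$, so it is as required.

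\emph{A quotient refuting} (R). The standard algebra $A:=\prod_{n\geq2}\mathcal P(X_n)$ is a model of $\Gamma_\gamma$. Put $(a_n)\sim(a'_n)$ if there is an $m$ such that, for every $n$, the sets $a_n$ and $a'_n$ agree on the points of level at least $m$. The generating neighbourhoods of a point of level $i$ lie in levels at least $i-1$. Hence $\sim$ is a congruence for $\Diamond$ as well as for the Boolean operations. The standard algebra $A/{\sim}$ therefore validates every modal inequality valid in $A$.

In each $X_n$, assign $C$ to $a$. Give $(w,i)$ the colour $w$, colour $C$ bijectively by a member of $\mathcal F$, and colour the $h_i$ arbitrarily. Traces carry at least four colours, so
\[\Diamond a\wedge\bad=\{h_1\},\qquad\alpha=C,\qquad\Diamond\alpha=\{h_1,\dots,h_n\}.\]
In $A/{\sim}$ the first of these elements is $\bot$ and the last is not. Thus $A/{\sim}$ refutes (R), and $\Gamma_\gamma$ is not modally definable.
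\end{proof}

\section{Conclusions}\label{sec:concl}
For simple-minded output over classical logic, and in the language of $\Diamond$, the classes that can be axiomatized both by closure rules and by modal inequalities are exactly those axiomatized by closure inequalities. For finite sets of rules entailing some $(\mathrm{OR}_k)$, a terminating procedure finds a modal correspondent or reports that none exists. For arbitrary finite sets of rules there is no such procedure.

The proofs use complements to describe colourings, and the finiteness of finitely generated Boolean algebras. We do not know whether the results extend to distributive lattices or to semilattices. We have also not considered adding the operator $\blacksquare$ of \cite{source} to the language. Finally, the appeal to Dickson's lemma leaves the complexity of the decidable cases undetermined.

\appendix
\section{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}
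\begin{proof}
Enumerate $V=\{w_2,\dots,w_r\}$, so that $r\geq5$, and obtain $W$ by adding new elements $w_1,z_0,z_1$. Let $\mathcal F$ consist of all three-element subsets containing $z_0$, the sets $\{z_1,w_i,w_{i+1}\}$ for $1\leq i<r$, and $\{w_1,w_2,w_3\}$. None of these is contained in $V$.

Suppose that $c[S]\in\mathcal F$ for all $S\in\mathcal F$. Any two elements of $W$ lie in a common member of $\mathcal F$, so $c$ is injective. Hence $c$ permutes both $W$ and $\mathcal F$. The element $z_0$ lies in $\binom{r+1}{2}$ members of $\mathcal F$, the element $z_1$ in $2r-1$, and each $w_i$ in at most $r+3$. Since $\binom{r+1}{2}>2r-1>r+3$, the map $c$ fixes $z_0$ and $z_1$. It therefore acts on the path $w_1,\dots,w_r$ as the identity or as the reflection. The member $\{w_1,w_2,w_3\}$ excludes the reflection.
\end{proof}

\end{document}
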